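\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{deft}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\gN}{\mathcal{N}}

\title{A One-Neuron Proof of Global Convergence for\\ Over-parameterized Deep Equilibrium Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The features of a deep equilibrium model (DEQ) solve a fixed-point equation, so they depend on the weights that multiply them. The convergence theory of Ling et al.\ for ReLU DEQs consists of two theorems: gradient descent converges linearly when the least eigenvalue of the initial Gram matrix is large enough, and at Gaussian initialization this eigenvalue is at least half of its infinite-width prediction. We give short proofs of both, with no loss in constants, learning rate or width. Instead of unrolling the model into layers, we clamp one neuron and condition on one Gaussian scalar. We also point out that the initial condition in the first theorem cannot hold for an output layer of unit norm. After scaling that layer down, we obtain global convergence at a width quadratic in the sample size, up to a logarithm and the dependence on the limiting kernel.
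\end{abstract}

\section{INTRODUCTION}

A deep equilibrium model (DEQ) \citep{bai} replaces a stack of layers by the solution of one equation, $Z=\phi(WZ+UX)$. Since $Z$ depends on $W$, the neurons of a random DEQ are not independent, and the usual analysis of a wide network at initialization does not apply.

\citet{ling} study gradient descent (GD) for this model through two theorems. The first is deterministic. It gives well-posedness and linear convergence under a condition on the least eigenvalue $\lambda_0$ of the initial Gram matrix $Z^\top Z$. The second holds most of the difficulty. It says that $\lambda_0\ge m\lambda_*/2$ with high probability, where $m$ is the width and $\lambda_*$ is the least eigenvalue of a population Gram matrix. Its proof cuts the model at a finite depth, orthogonalizes the features of all earlier layers, applies a net argument at each layer, and then balances the depth against the width.

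We work at the equilibrium itself. If the output of one neuron is held fixed, the rest of the network no longer depends on that neuron's incoming weights. The feedback that the neuron receives from its own output therefore depends on those weights through a single number, and we show that it has size $m^{-1/2}$. Thus each pre-activation is nearly Gaussian, and the empirical Gram matrix nearly solves the contractive equation that defines the population one.

\subsection{Related Work}

\paragraph{Over-parameterized Feedforward Networks.}
\citet{du} prove convergence by treating the residual as a perturbed linear recursion. They prove positivity of the limiting kernel by locating the kinks of ReLU. \citet{nguyen} shows that it is enough to follow the last hidden layer, and for deep networks he reduces the initial variance of the output layer. We use all four ideas. In particular, our proof of Theorem~\ref{thm:gd} is a shortened form of Nguyen's induction, which \citet{ling} also follow.

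\paragraph{Over-parameterized DEQs.}
The closest works are \citet{ling} and its extension to other activations by \citet{truong}. Both obtain finite-width bounds by unrolling. \citet{feng} and \citet{gao} study the infinite-width kernels of DEQs. We know of no earlier proof of the finite-width bound that avoids finite-depth models.

\paragraph{Leave-one-out Arguments.}
Removing one unit and computing the response of the others is the cavity method \citep{mpv}. Limit theorems for solutions of large random linear systems go back to \citet{geman}. \citet{louart} combines concentration of measure with leaving out a data point to study contractive random equations. \citet{bao} use leave-one-out for approximate message passing, and \citet{touboul} removes a neuron from a random network evolving in continuous time. Our contribution is a version of this method that takes a few lines for a ReLU DEQ and needs no derivative of the activation. No theorem from these works is used.

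\subsection{Contributions}
\begin{enumerate}
\item[(1)] We prove the eigenvalue bound of \citet[Theorem 2]{ling} without a depth parameter, Gram--Schmidt or nets. We prove $\lambda_*>0$ without Hermite expansions.
\item[(2)] We prove the convergence theorem of \citet[Theorem 1]{ling}, with its stated constants, from one identity for the residual.
\item[(3)] \citet{ling} also assert, after these theorems, that their initial condition holds at their initialization once the width is large. We show that this assertion is false, and we prove a replacement in which the output layer is scaled down.
\end{enumerate}
The probabilistic results that we quote are the three standard Gaussian facts in Appendix~\ref{app:facts}.

\section{PRELIMINARIES}

\paragraph{Notations.}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\phi(x)=\max(x,0)$, applied entrywise. PSD means positive semi-definite. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\sigma_w$ below and, in Corollary~\ref{cor:end}, on the bound for the labels.

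\subsection{Problem Setup}
The data are $X=[x_1,\dots,x_n]\in\R^{d\times n}$ and $y\in\R^n$. The parameter $\theta$ consists of $W\in\R^{m\times m}$, $U\in\R^{m\times d}$ and $a\in\R^m$. The features $Z=[z_1,\dots,z_n]$, the Gram matrix, the residual and the loss are given by
\[
Z=\phi(WZ+UX),\qquad G=Z^\top Z,\qquad r=Z^\top a-y,\qquad \Phi=\tfrac12\|r\|_2^2 .
\]
GD is the iteration $\theta(\tau+1)=\theta(\tau)-\eta\nabla\Phi(\tau)$, and $\lambda_\tau=\lambda_{\min}(G(\tau))$. The assumptions are those of \citet{ling}.

\begin{assum}[Random initialization]\label{as:init}
The initial entries are independent, with $W_{kl}\sim\gN(0,2\sigma_w^2/m)$, $U_{kl}\sim\gN(0,2/d)$ and $a_k\sim\gN(0,1/m)$, where $\sigma_w^2<1/8$.
\end{assum}

\begin{assum}[Input data]\label{as:data}
Every $x_i$ has norm $\sqrt d$, no two inputs are parallel, and the labels are bounded by a constant.
\end{assum}

\subsection{Well-Posedness and Gradients}

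\paragraph{Well-Posedness.}
If $\|W\|_2<1$, the map $V\mapsto\phi(WV+B)$ is a contraction for any vector or matrix $B$ with $m$ rows. Call its unique fixed point $\zeta(W,B)$. All our estimates on equilibria come from the usual error bound for contractions.

\begin{lem}\label{lem:stab}
Let $\|W\|_2,\|W'\|_2\le\rho<1$ and $Z=\zeta(W,B)$. For all $V$ and $B'$ of the same size as $B$,
\begin{align}
(1-\rho)\|Z-V\|_F&\le\|\phi(WV+B)-V\|_F,\label{eq:res}\\
(1-\rho)\|Z\|_F&\le\|B\|_F,\label{eq:size}\\
(1-\rho)\|\zeta(W',B')-Z\|_F&\le\|W'-W\|_2\|Z\|_F+\|B'-B\|_F.\label{eq:lip}
\end{align}
\end{lem}
\begin{proof}
We have $\|Z-\phi(WV+B)\|_F\le\rho\|Z-V\|_F$, so the triangle inequality gives \eqref{eq:res}. Taking $V=0$ gives \eqref{eq:size}. Applying \eqref{eq:res} to $(W',B')$ with $V=Z=\phi(WZ+B)$ gives \eqref{eq:lip}.
\end{proof}

\paragraph{Gradients.}
Let $D_i$ be the diagonal $0$--$1$ matrix that marks the nonnegative entries of $Wz_i+Ux_i$, and let $p_i=D_i(I-W^\top D_i)^{-1}a$. GD uses the gradients given by implicit differentiation:
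\begin{equation}\label{eq:grad}
\nabla_W\Phi=\sum_i r_i\,p_iz_i^\top,\qquad
\nabla_U\Phi=\sum_i r_i\,p_ix_i^\top,\qquad
\nabla_a\Phi=Zr .
\end{equation}

\subsection{The Difficulty at Initialization}

\begin{deft}\label{def:K}
For a PSD matrix $S\in\R^{n\times n}$, let
\[
\Psi(S)=\E\big[\phi(g)\phi(g)^\top\big],\qquad g\sim\gN\big(0,\;2\sigma_w^2S+2X^\top X/d\big).
\]
The population Gram matrix $K$ is the limit of the sequence $K^{(0)}=0$, $K^{(l)}=\Psi(K^{(l-1)})$, and $\lambda_*=\lambda_{\min}(K)$.
\end{deft}

By homogeneity of $\phi$, this agrees with Definition 1 of \citet{ling}. The limit exists by Theorem~\ref{thm:K} below.

If a row $w$ of $W$ and the matching row of $U$ were independent of $Z$, the outputs of that neuron would have conditional second moments $\Psi(G/m)$. We would then expect $G/m\approx\Psi(G/m)$. Deleting the neuron restores independence, but it changes each $z_i$ by a vector $\Delta$ whose norm is of order one. Cauchy--Schwarz gives only $w^\top\Delta=O(1)$. Lemma~\ref{lem:clamp} gains the missing factor $m^{-1/2}$.

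\section{MAIN RESULTS}

\subsection{Convergence from a Deterministic Condition}\label{sec:gd}
Fix $\delta>0$ with $\|W(0)\|_2+\delta<1$, and put
\begin{gather*}
\bar\rho_w=\|W(0)\|_2+\delta,\qquad \bar\rho_u=\|U(0)\|_2+\delta,\qquad \bar\rho_a=\|a(0)\|_2+\delta,\\
c_u=\frac{\bar\rho_a}{1-\bar\rho_w},\qquad c_a=\frac{\bar\rho_u}{1-\bar\rho_w},\qquad c_w=c_uc_a,\\
L=\sqrt{c_w^2+c_u^2}\,\|X\|_F,\qquad A=c_a\|X\|_F .
\end{gather*}

\begin{cond}\label{cond}
The initial parameters satisfy
\begin{align}
\lambda_0&\ge4\delta^{-1}\max(c_w,c_u,c_a)\,\|X\|_F\,\|r(0)\|_2,\label{eq:c1}\\
\lambda_0^{3/2}&\ge4(2+\sqrt2)\,\bar\rho_a^{-1}L^2\,\|r(0)\|_2,\label{eq:c2}\\
\lambda_0&\ge4L^2.\label{eq:c3}
\end{align}
\end{cond}

\begin{thm}\label{thm:gd}
Suppose that Condition~\ref{cond} holds and $0<\eta\le1/(2A^2)$. Then for all $\tau\ge0$:
\begin{enumerate}
\item[(i)] $\|W(\tau)\|_2<1$, so the equilibrium exists and is unique;
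\item[(ii)] $\lambda_\tau>\lambda_0/2$, and $\|\nabla\Phi(\tau)\|_2^2\ge\lambda_0\Phi(\tau)$;
\item[(iii)] $\Phi(\tau)\le(1-\eta\lambda_0/2)^\tau\,\Phi(0)$.
\end{enumerate}
\end{thm}

The condition and the conclusions are those of \citet[Theorem 1]{ling}. That theorem requires $\eta<\min\{2/\lambda_0,\,2L^2/(L^2+A^2)^2\}$. Our range contains theirs, because $(L^2+A^2)^2\ge4L^2A^2$. The proof is in Appendix~\ref{app:gd}.

\subsection{The Initial Eigenvalue}\label{sec:eig}
From now on $\rho=(1+2\sqrt2\sigma_w)/2$, so that $2\sqrt2\sigma_w<\rho<1$.

\begin{thm}\label{thm:eig}
Under Assumptions~\ref{as:init} and~\ref{as:data}, we have $0<\lambda_*<8/7$. If $t\in(0,1)$ and
\begin{equation}\label{eq:width}
m\ge C\,\frac{n^2}{\lambda_*^2}\log\frac{2n}{t},
\end{equation}
then with probability at least $1-t$,
\[
\|W(0)\|_2\le\rho\qquad\text{and}\qquad\lambda_0\ge\frac m2\lambda_* .
\]
\end{thm}

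Since $\lambda_*$ is bounded above, the width $\Omega\big(n^2\lambda_*^{-2}\log\frac{n}{\lambda_*t}\big)$ of \citet[Theorem 2]{ling} suffices. The form without $\lambda_*$ in the logarithm is also stated by \citet{truong}. The proof is in Section~\ref{sec:init}.

\paragraph{Combining the two theorems.}
\citet[Section 3.2]{ling} go on to assert that Condition~\ref{cond} holds with probability $1-t$ when $m=\Omega\big(n^3\lambda_*^{-2}\log\frac n{\lambda_*t}\big)$. This is not correct. By \eqref{eq:size}, we have $n\lambda_0\le\|Z(0)\|_F^2\le A^2$. Also $L\ge c_uA\ge\|a(0)\|_2A$. Hence \eqref{eq:c3} forces
\[
\|a(0)\|_2^2\le\frac1{4n}.
\]
Under Assumption~\ref{as:init}, $m\|a(0)\|_2^2$ has the law $\chi^2_m$, so this event has probability at most $e^{-cm}$. The output layer must therefore start smaller. With that change, the width \eqref{eq:width} is already enough.

\begin{cor}\label{cor:end}
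Under Assumptions~\ref{as:init} and~\ref{as:data}, multiply $a(0)$ by a fixed factor $\gamma\in[0,c\sqrt{\lambda_*/n}]$. Let $m\ge d$ satisfy \eqref{eq:width}. With probability at least $1-t$, we have $\lambda_0\ge m\lambda_*/2$, and conclusions (i)--(iii) of Theorem~\ref{thm:gd} hold for every $0<\eta\le c/(nm)$.
\end{cor}

The proof is in Appendix~\ref{app:end}. We neither prove nor disprove convergence of GD for $\gamma=1$. Theorems~\ref{thm:gd} and~\ref{thm:eig} are unaffected by this issue.

\section{ANALYSIS AT INITIALIZATION}\label{sec:init}
In this section $W$ and $U$ are the initial weights. We first check that $\Psi$ is a contraction. We then show that one neuron is nearly Gaussian, and deduce that $G/m$ is close to the fixed point of $\Psi$.

\subsection{The population Gram matrix as a fixed point}

\begin{thm}\label{thm:K}
(i) If $S,T$ are PSD and $T$ has constant diagonal, then
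\begin{equation}\label{eq:contr}
|\Psi(S)_{ij}-\Psi(T)_{ij}|\le\sigma_w^2\big(|S_{ij}-T_{ij}|+|S_{ii}-T_{ii}|+|S_{jj}-T_{jj}|\big).
\end{equation}
(ii) The limit $K$ exists, $\Psi(K)=K$, and $0<\lambda_*\le K_{ii}=1/(1-\sigma_w^2)<8/7$ for all $i$.
\end{thm}

\begin{proof}
(i) Let $\Sigma=\sigma_w^2S+X^\top X/d$, $\alpha=\sqrt{\Sigma_{ii}\Sigma_{jj}}$ and $\beta=\Sigma_{ij}$. Lemma~\ref{lem:facts}(c) gives $\Psi(S)_{ij}=\alpha Q(\beta/\alpha)$. On the convex set $\{\alpha\ge1,\ |\beta|\le\alpha\}$, the partial derivatives of this function are $\sqrt{1-x^2}/\pi$ and $1-\arccos(x)/\pi$, where $x=\beta/\alpha$. Both lie in $[0,1]$. Replacing $S$ by $T$ changes $\beta$ by $\sigma_w^2|S_{ij}-T_{ij}|$. It changes $\alpha$ by at most $\sigma_w^2\max(|S_{ii}-T_{ii}|,|S_{jj}-T_{jj}|)$, because $\alpha$ lies between $\Sigma_{ii}$ and $\Sigma_{jj}$, and $T_{ii}=T_{jj}$.

(ii) We have $\Psi(T)_{ii}=\sigma_w^2T_{ii}+1$. So $\Psi$ preserves the closed set of PSD matrices with constant diagonal. By (i), it contracts the entrywise maximum norm there by the factor $3\sigma_w^2<1$. This gives everything except $\lambda_*>0$.

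Suppose that $v^\top Kv=0$. Since $K=\Psi(K)$, the continuous function
\[
(\omega,u)\mapsto v^\top\phi\big(\sigma_wK^{1/2}\omega+X^\top u/\sqrt d\big)
\]
has zero mean square under the standard Gaussian measure. Hence it vanishes everywhere. At $\omega=0$ we get $\sum_iv_i\phi(x_i^\top u)=0$ for all $u$. The hyperplanes $x_i^\perp$ are distinct, so each contains a point that lies on none of the others. At such a point of $x_i^\perp$, the sum is differentiable only if $v_i=0$. Thus $v=0$.
\end{proof}

\subsection{Bound between the full and the clamped models}

\paragraph{Truncation.}
To take expectations, we need equilibria that exist for every outcome. Put $b_i=Ux_i$. For a matrix, let $\Pi$ be the Frobenius nearest-point projection onto the convex set $\{M:\|M\|_2\le\rho\}$. For a vector, let $\Pi$ be the projection onto the ball of radius $5\sqrt m$. Both projections are $1$-Lipschitz. Define
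\[
\bar z_i=\zeta(\Pi W,\Pi b_i),\qquad \mathcal E_i=\{\|W\|_2\le\rho,\ \|b_i\|_2\le5\sqrt m\}.
\]
Then $\bar z_i=z_i$ on $\mathcal E_i$, and $\PP(\mathcal E_i^c)\le2e^{-cm}$ by Lemma~\ref{lem:facts}(b).

\paragraph{Clamping.}
Let $w^\top$ and $u^\top$ be the first rows of $W$ and $U$, and let $\mathcal F$ be the $\sigma$-field generated by the other rows. Let $W^\circ$ and $b_i^\circ$ be $W$ and $b_i$ with the first row set to zero. Their projections also have zero first row, since zeroing a row does not increase either norm. For $s\in\R$, define
\[
v_i(s)=\zeta(\Pi W^\circ,\ \Pi b_i^\circ+se_1),\qquad g_i=w^\top v_i(0)+u^\top x_i .
\]
The first coordinate of $v_i(s)$ is $\phi(s)$. So $v_i(s)$ is the equilibrium when the pre-activation of neuron $1$ is held at $s$, and $g_i$ is the input that this neuron receives while it is silent. The function $v_i(\cdot)$ is $\mathcal F$-measurable. By \eqref{eq:size} and \eqref{eq:lip},
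\begin{equation}\label{eq:apriori}
\|\bar z_i\|_2,\ \|v_i(0)\|_2\le C\sqrt m,\qquad\|v_i(s)-v_i(0)\|_2\le C|s| .
\end{equation}
Put $S^\circ_{ij}=v_i(0)^\top v_j(0)/m$. Given $\mathcal F$, the vector $(g_i)_i$ is centered Gaussian with covariance $2\sigma_w^2S^\circ+2X^\top X/d$. Its variances lie in $[2,C]$. Therefore
\begin{equation}\label{eq:gauss}
\E[\phi(g_i)\phi(g_j)\mid\mathcal F]=\Psi(S^\circ)_{ij},\qquad\E g_i^4\le C .
\end{equation}
The main step is that clamping the neuron at $g_i$ almost reproduces the true equilibrium.

\begin{lem}\label{lem:clamp}
$\E\|\bar z_i-v_i(g_i)\|_2^2\le C/m$.
\end{lem}

\begin{proof}
Let $\Delta=v_i(g_i)-v_i(0)$. On $\mathcal E_i$, the projections leave $W,W^\circ,b_i,b_i^\circ$ unchanged. So $v_i(g_i)$ satisfies every row of the equation $z=\phi(Wz+b_i)$ except the first, where the error is $\phi(g_i+w^\top\Delta)-\phi(g_i)$. By \eqref{eq:res},
\[
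\|\bar z_i-v_i(g_i)\|_2\le C|w^\top\Delta|\qquad\text{on }\mathcal E_i .
\]
Write $w=\sigma_w\sqrt{2/m}\,\xi'$ and $u=\sqrt{2/d}\,\xi''$, where $\xi=(\xi',\xi'')$ is standard Gaussian. Then $g_i=h^\top\xi$ for an $\mathcal F$-measurable vector $h$ with $\|h\|_2^2\ge2$. Condition on $\mathcal F$ and $g_i$. This fixes $\Delta$. The component of $\xi$ along $h$ equals $g_i/\|h\|_2$, and the component orthogonal to $h$ remains standard Gaussian. Hence $\E[\xi\xi^\top\mid\mathcal F,g_i]\preceq(1+g_i^2)I$. By \eqref{eq:apriori} and \eqref{eq:gauss},
\[
\E(w^\top\Delta)^2\le\frac{2\sigma_w^2}m\,\E\big[(1+g_i^2)\|\Delta\|_2^2\big]\le\frac Cm\,\E\big[(1+g_i^2)g_i^2\big]\le\frac Cm .
\]
Outside $\mathcal E_i$, use the bound $\|\bar z_i-v_i(g_i)\|_2^2\le C(m+g_i^2)$ from \eqref{eq:apriori}. By Cauchy--Schwarz, this event contributes at most $Cm\,\PP(\mathcal E_i^c)^{1/2}\le C/m$.
\end{proof}

\subsection{Bound between the empirical and the population Gram matrices}
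Let $S_{ij}=\bar z_i^\top\bar z_j/m$, so that $S=G(0)/m$ on $\bigcap_i\mathcal E_i$.

\begin{thm}\label{thm:conc}
For all $i,j$ and $s>0$,
\[
\PP\big(|S_{ij}-K_{ij}|>C/\sqrt m+s\big)\le2e^{-cms^2}.
\]
\end{thm}

\begin{proof}
Regard everything as a function of the standardized entries of $(W,U)$. Then $W$ is $m^{-1/2}$-Lipschitz and $b_i$ is $\sqrt2$-Lipschitz. By \eqref{eq:lip} and \eqref{eq:apriori}, $\bar z_i$ is $C$-Lipschitz and $S_{ij}$ is $Cm^{-1/2}$-Lipschitz. Lemma~\ref{lem:facts}(a) gives
\begin{equation}\label{eq:fluct}
\PP(|S_{ij}-\E S_{ij}|>s)\le2e^{-cms^2},\qquad\E|S_{ij}-\E S_{ij}|\le C/\sqrt m .
\end{equation}
It remains to show that the finite number $\mu=\max_{i,j}\E|S_{ij}-K_{ij}|$ is at most $C/\sqrt m$.

For a permutation matrix $P$, the map $(W,U)\mapsto(PWP^\top,PU)$ preserves the law of the weights and sends each $\bar z_i$ to $P\bar z_i$. So all neurons contribute equally to $\E S_{ij}$. By Lemma~\ref{lem:clamp}, the first coordinate $\bar z_{i,1}$ is within $C/\sqrt m$ of $\phi(g_i)$ in $L^2$. With \eqref{eq:gauss} and Cauchy--Schwarz, this gives
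\begin{equation}\label{eq:self}
\E S_{ij}=\E[\bar z_{i,1}\bar z_{j,1}]=\E\Psi(S^\circ)_{ij}+O(m^{-1/2}).
\end{equation}
Lemma~\ref{lem:clamp} and \eqref{eq:apriori} also give $\E\|\bar z_i-v_i(0)\|_2\le C$, and hence $\E|S_{ij}-S^\circ_{ij}|\le C/\sqrt m$. Now use \eqref{eq:fluct}, \eqref{eq:self} and $K=\Psi(K)$, followed by \eqref{eq:contr}:
\[
\mu\le\max_{i,j}\E|\Psi(S^\circ)_{ij}-\Psi(K)_{ij}|+\frac C{\sqrt m}\le3\sigma_w^2\,\mu+\frac C{\sqrt m}.
\]
Since $3\sigma_w^2<3/8$, we conclude that $\mu\le C/\sqrt m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eig}}
The bounds on $\lambda_*$ are in Theorem~\ref{thm:K}. Apply Theorem~\ref{thm:conc} with $s=\lambda_*/(4n)$. Under \eqref{eq:width}, the term $C/\sqrt m$ is at most $s$. So all the events $\mathcal E_i$ occur and $\max_{i,j}|S_{ij}-K_{ij}|\le\lambda_*/(2n)$, except with probability
\[
2ne^{-cm}+2n^2e^{-cm\lambda_*^2/n^2}\le t .
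\]
In that case $\|W\|_2\le\rho$ and $\|G(0)/m-K\|_2\le\lambda_*/2$. Therefore $\lambda_0\ge m\lambda_*/2$. \qed

\paragraph{Comparison with \citet{ling} and \citet{truong}.}
Those proofs pass from $G/m$ to $K$ through two depth-$l$ models, one with tied weights and one with untied weights. Comparing these two models takes a Gram--Schmidt reconstruction of up to $2l$ earlier features, a concentration bound uniform over a net, and inductions over the layers for the diagonal and off-diagonal entries. The depth is then tuned to $n/\lambda_*$. Here the dependence between weights and features is handled by Lemma~\ref{lem:clamp}, and the inductions are replaced by the inequality $\mu\le3\sigma_w^2\mu+C/\sqrt m$.

\section{CONCLUSION}
Both main theorems of \citet{ling} rest on the error bound for a contraction. During training, it controls how far the features move. At initialization, it compares the network with a copy in which one neuron is clamped. Combining the two theorems requires a small output layer. For an output layer of unit norm, the hidden-layer updates can no longer be treated as a small perturbation by this argument, and we leave that case open.

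\begin{thebibliography}{99}

\bibitem[Bai et al.(2019)]{bai}
Bai, S., Kolter, J.~Z., and Koltun, V. (2019). Deep equilibrium models. In \emph{NeurIPS}.

\bibitem[Bao et al.(2023)]{bao}
Bao, Z., Han, Q., and Xu, X. (2023). A leave-one-out approach to approximate message passing. arXiv:2312.05911.

\bibitem[Boucheron et al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cho and Saul(2009)]{cho}
Cho, Y. and Saul, L.~K. (2009). Kernel methods for deep learning. In \emph{NeurIPS}.

\bibitem[Davidson and Szarek(2001)]{ds}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.

\bibitem[Du et al.(2019)]{du}
Du, S.~S., Zhai, X., P\'oczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}.

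\bibitem[Feng and Kolter(2023)]{feng}
Feng, Z. and Kolter, J.~Z. (2023). On the neural tangent kernel of equilibrium models. arXiv:2310.14062.

\bibitem[Gao et al.(2023)]{gao}
Gao, T., Huo, X., Liu, H., and Gao, H. (2023). Wide neural networks as Gaussian processes: Lessons from deep equilibrium models. In \emph{NeurIPS}.

\bibitem[Geman and Hwang(1982)]{geman}
Geman, S. and Hwang, C.-R. (1982). A chaos hypothesis for some large systems of random equations. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 60:291--314.

\bibitem[Ling et al.(2023)]{ling}
Ling, Z., Xie, X., Wang, Q., Zhang, Z., and Lin, Z. (2023). Global convergence of over-parameterized deep equilibrium models. In \emph{AISTATS}, PMLR 206:767--787. arXiv:2205.13814.

\bibitem[Louart(2020)]{louart}
Louart, C. (2020). A concentration of measure framework to study convex problems and other implicit formulation problems in machine learning. arXiv:2010.09877.

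\bibitem[M\'ezard et al.(1987)]{mpv}
M\'ezard, M., Parisi, G., and Virasoro, M.~A. (1987). \emph{Spin Glass Theory and Beyond}. World Scientific.

\bibitem[Nguyen(2021)]{nguyen}
Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. In \emph{ICML}. arXiv:2101.09612.

\bibitem[Touboul(2026)]{touboul}
Touboul, J. (2026). Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893.

\bibitem[Truong(2023)]{truong}
Truong, L.~V. (2023). Global convergence rate of deep equilibrium models with general activations. arXiv:2302.05797.

\end{thebibliography}

\appendix

\section{STANDARD GAUSSIAN FACTS}\label{app:facts}

\begin{lem}\label{lem:facts}
Let $s>0$.
\begin{enumerate}
\item[(a)] \citep[Theorem 5.6]{blm} If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\PP(|f-\E f|>s)\le2e^{-s^2/(2\ell^2)}$. Integrating gives $\E|f-\E f|\le\sqrt{2\pi}\,\ell$.
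\item[(b)] \citep[Theorem II.13]{ds} A $p\times q$ matrix with independent $\gN(0,1)$ entries has operator norm at most $\sqrt p+\sqrt q+s$, with probability at least $1-e^{-s^2/2}$.
\item[(c)] \citep{cho} If $g,g'$ are jointly Gaussian with mean $0$, variance $1$ and correlation $x$, then
\[
2\,\E[\phi(g)\phi(g')]=Q(x):=\frac{\sqrt{1-x^2}+(\pi-\arccos x)\,x}{\pi}.
\]
\end{enumerate}
\end{lem}

\section{PROOF FOR SECTION~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Let $\mathcal B$ be the set of parameters with $\|W\|_2\le\bar\rho_w$, $\|U\|_2\le\bar\rho_u$ and $\|a\|_2\le\bar\rho_a$. We use Lemma~\ref{lem:stab} with $\bar\rho_w$ in place of $\rho$. On $\mathcal B$ we have $\|Z\|_F\le A$ and $\|p_i\|_2\le c_u$. By Cauchy--Schwarz, the three gradients in \eqref{eq:grad} have Frobenius norms at most $c_w$, $c_u$ and $c_a$ times $\|X\|_F\|r\|_2$, respectively. If $\theta(s),\theta(s+1)\in\mathcal B$, then \eqref{eq:lip} gives
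\begin{equation}\label{eq:step}
\|Z(s+1)-Z(s)\|_F\le\eta\,\bar\rho_a^{-1}L^2\|r(s)\|_2 .
\end{equation}

Define $\varepsilon$ by $1-\varepsilon=\sqrt{1-\eta\lambda_0/2}$, so that $\eta\lambda_0=4\varepsilon(1-\varepsilon/2)$. Since $0<\lambda_0\le A^2$, we have $0<\varepsilon\le1/4$. We prove by induction that
\begin{equation}\label{eq:ind}
\theta(s)\in\mathcal B\qquad\text{and}\qquad\|r(s)\|_2\le(1-\varepsilon)^s\|r(0)\|_2 .
\end{equation}
This holds for $s=0$. If it holds for all $s\le\tau$, then
\[
\eta\sum_{s\le\tau}\|r(s)\|_2\le\frac\eta\varepsilon\|r(0)\|_2=\Big(1-\frac\varepsilon2\Big)\frac{4\|r(0)\|_2}{\lambda_0}.
\]
By the gradient bounds and \eqref{eq:c1}, each of $W,U,a$ has moved by at most $\delta$ at time $\tau+1$. So $\theta(\tau+1)\in\mathcal B$. By \eqref{eq:step} and \eqref{eq:c2},
\[
\|Z(\tau)-Z(0)\|_F\le(1-\varepsilon/2)(1-1/\sqrt2)\sqrt{\lambda_0}.
\]
The least singular value is $1$-Lipschitz, so
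\begin{equation}\label{eq:lam}
\lambda_\tau\ge\lambda_0\Big(\frac1{\sqrt2}+\frac\varepsilon2\Big(1-\frac1{\sqrt2}\Big)\Big)^2\ge\lambda_0\Big(\frac12+\frac\varepsilon5\Big).
\end{equation}
The update $a(\tau+1)=a(\tau)-\eta Z(\tau)r(\tau)$ gives the identity
\begin{equation}\label{eq:rec}
r(\tau+1)=\big(I-\eta G(\tau)\big)r(\tau)+\big(Z(\tau+1)-Z(\tau)\big)^\top a(\tau+1).
\end{equation}
Here $\eta\|G(\tau)\|_2\le1/2$, and the last term has norm at most $\eta L^2\|r(\tau)\|_2$ by \eqref{eq:step}. Hence $\|r(\tau+1)\|_2\le\big(1-\eta(\lambda_\tau-L^2)\big)\|r(\tau)\|_2$. By \eqref{eq:lam} and \eqref{eq:c3},
\[
\eta(\lambda_\tau-L^2)\ge\eta\lambda_0\Big(\frac14+\frac\varepsilon5\Big)=\varepsilon\Big(1-\frac\varepsilon2\Big)\Big(1+\frac{4\varepsilon}5\Big)\ge\varepsilon .
\]
This closes the induction. Claims (i) and (iii) follow from \eqref{eq:ind}. Claim (ii) follows from \eqref{eq:lam} and $\|\nabla\Phi\|_2^2\ge\|Zr\|_2^2\ge2\lambda_\tau\Phi$.
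\end{proof}

The term $\varepsilon/5$ in \eqref{eq:lam} is kept in order to reach the stated constants. The last step of the proof in \citet{ling} uses $\lambda_0\ge8L^2$ rather than \eqref{eq:c3}, and \citet{truong} assumes the constant $8$. The argument above shows that $4$ is enough.

\section{PROOF FOR SECTION~\ref{sec:eig}}\label{app:end}
This appendix is not needed for Theorems~\ref{thm:gd} and~\ref{thm:eig}.

\begin{proof}[Proof of Corollary~\ref{cor:end}]
(1) We first show that Theorem~\ref{thm:gd} remains true when \eqref{eq:c1} is replaced by
\begin{equation}\label{eq:c1b}
\delta\lambda_0\ge4L\|r(0)\|_2\qquad\text{and}\qquad\delta\sqrt{\lambda_0}\ge6\|r(0)\|_2 .
\end{equation}
Inequality \eqref{eq:c1} served only to bound the motion of $W,U,a$ up to time $\tau+1$. The first part of \eqref{eq:c1b} does this for $W$ and $U$. For $a$, put $\nu_s=\|Z(s)r(s)\|_2$, and consider $s<\tau$ with $r(s)\ne0$. By \eqref{eq:lam}, \eqref{eq:c3} and $\eta\|G(s)\|_2\le1/2$,
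\[
\nu_s^2\ge\tfrac12\lambda_0\|r(s)\|_2^2\ge2L^2\|r(s)\|_2^2,\qquad
\|(I-\eta G(s))r(s)\|_2^2\le\|r(s)\|_2^2-\tfrac32\eta\nu_s^2 .
\]
So \eqref{eq:rec} gives
\[
\|r(s)\|_2-\|r(s+1)\|_2\ge\Big(\frac34-\frac12\Big)\frac{\eta\nu_s^2}{\|r(s)\|_2}\ge\frac{\sqrt{\lambda_0}}6\,\eta\nu_s .
\]
If $r(s)=0$, the two outer expressions both vanish. Also $\eta\nu_\tau\le\eta A\|r(\tau)\|_2\le\|r(\tau)\|_2/\sqrt{\lambda_0}$. Summing over $s$,
\[
\|a(\tau+1)-a(0)\|_2\le\eta\sum_{s\le\tau}\nu_s\le6\|r(0)\|_2/\sqrt{\lambda_0}\le\delta .
\]

(2) Take $\delta=c_0\sqrt{\lambda_*/n}$ with $0<c_0\le(1-\rho)/4$, and let $\gamma\le\delta$. Apply Theorem~\ref{thm:eig} with $t/2$, together with Lemma~\ref{lem:facts}. Since $m\ge d$, with probability at least $1-t$ we have
\begin{gather*}
\lambda_0\ge m\lambda_*/2,\qquad\|W(0)\|_2\le\rho,\qquad\|U(0)\|_2\le5\sqrt{m/d},\\
\|a(0)\|_2\le3\delta,\qquad\|r(0)\|_2^2\le Cn\log(2n/t).
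\end{gather*}
For the last bound, condition on $W(0)$ and $U(0)$ satisfying the first line. Each $a(0)^\top z_i$ is then a centered Gaussian with variance $\gamma^2\|z_i\|_2^2/m\le C$.

On this event $\bar\rho_w\le(1+\rho)/2$ and $\delta\le\bar\rho_a\le4\delta$. Since $\|X\|_F=\sqrt{nd}$, it follows that
\[
A\le C\sqrt{nm},\qquad L\le C\delta\sqrt{nm}=Cc_0\sqrt{m\lambda_*},
\]
with $C$ independent of $c_0$. Fix $c_0$ small enough that \eqref{eq:c3} holds. Then \eqref{eq:c2} and both parts of \eqref{eq:c1b} follow from $m\lambda_*^2\ge Cn\|r(0)\|_2^2$, which \eqref{eq:width} ensures. Finally, $\eta\le c/(nm)$ implies $\eta\le1/(2A^2)$, so part (1) applies.
\end{proof}

\end{document}
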